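\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{\textbf{A Short Proof of the Representation Theorem for Optimal Switching at Poisson Times}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang and Wei showed that a square integrable solution of a penalized infinite horizon BSDE system is the value of a switching problem in which regimes may change only at Poisson times. We derive their theorem from one pathwise identity, with no optimal stopping theory. The proof covers all their parameters when the expected payoff is the limit of the finite horizon expected payoffs. This limit is also the expectation of the total payoff, except possibly at the critical discount rate with signed switching costs, where the total payoff need not exist. For two regimes driven by a geometric Brownian motion, with an increasing profit difference, a scalar contraction gives their five cases for the switching regions.
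\end{abstract}

\section{Introduction}

In an optimal switching problem, a player moves among finitely many regimes, earns a running profit in each, and pays for every move. Liang and Wei \cite{LW} allow moves only at the arrival times of an independent Poisson process. Their main theorem identifies the value, and an optimal strategy, through a penalized system of backward stochastic differential equations (BSDEs) on $[0,\infty)$. This note gives a shorter proof.

The constraint goes back to Wang \cite{Wang} for impulse control and to Dupuis and Wang \cite{DW} for stopping. Liang \cite{Liang} linked it to penalized BSDEs on a finite horizon. The only proof of the switching theorem that we know is the one in \cite{LW}, which follows \cite{Liang}. It derives a recursion between consecutive arrivals, identifies a discrete Snell envelope, and solves two auxiliary stopping problems. It then iterates over the switches, once for each inequality.

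All of these steps can be dropped. The penalty in the BSDE is the intensity $\lambda$ times the largest gain available from an immediate move. It is therefore the compensator of the sum of these gains over the arrival times. Following the solution along an arbitrary strategy gives
\[
\text{payoff so far}+\text{current value}+\text{gains forgone}
=\text{initial value}+\text{martingale}.
\]
The gains forgone are nonnegative, and they vanish for the proposed strategy. Taking expectations proves both inequalities together.

This is a verification argument, and its ingredients are known. It\^o's formula is used for verification under Poisson intervention in \cite{Wang}. Hu and Tang \cite{HT} follow a reflected BSDE system along a switching strategy, and Elie and Kharroubi \cite{EK} follow it along a Poisson driven regime process. Our identity is of the same kind as the ``fundamental relation'' of control randomization; see Fuhrman and Morlais \cite{FM}. Cecchin, Fischer and Jin \cite{CFJ} use the compensator over one holding interval, and then iterate, in a finite horizon problem without switching costs. Our contribution is to see that one identity gives the whole theorem of \cite{LW}. We also determine conditions under which the infinite horizon limit passes through the expectation, a point not discussed there.

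The second theorem of \cite{LW} describes the switching regions in a Markovian model with two regimes. We keep their idea of studying the difference of the two values, which also appears in Hamad\`ene and Jeanblanc \cite{HJ}. In place of viscosity solutions and comparison principles we use a resolvent equation. For Poisson stopping, such equations are studied by Lange and Ralph \cite{LR}, and Hobson \cite{Hobson} obtains monotonicity by iteration.

Section 2 states and proves the representation theorem. Section 3 treats the switching regions. The Appendix contains the estimate that exchanges limit and expectation, and an example for the critical case. No result of \cite{LW} is used.

\section{The Switching Model}

Let $W$ be an $n$-dimensional Brownian motion with augmented filtration $\mathbb F=(\mathcal F_s)$. Fix $t\ge0$. Let $(N_s)_{s\ge t}$ be an independent Poisson process with intensity $\lambda>0$, $N_t=0$, and arrival times $T_1<T_2<\cdots$. Put $T_0=t$. Let $\mathbb G=(\mathcal G_s)_{s\ge t}$ be the augmented filtration generated by $\mathbb F$ and $N$, and write $\E_t=\E[\,\cdot\,|\mathcal G_t]$. By independence, $W$ is a $\mathbb G$-Brownian motion and $N$ is a $\mathbb G$-Poisson process.

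Besides It\^o calculus we use the compensation formula \cite[Chapters II and III]{Bremaud}. If $H$ is $\mathbb G$-predictable and $\E\int_t^T|H_s|ds<\infty$ for all $T$, then $\int_t^\cdot H_s(dN_s-\lambda ds)$ is a martingale. It is uniformly integrable on $[t,\infty)$ if $H$ belongs to $L^1$ or $L^2$ of $ds\otimes\mathbf P$ on $[t,\infty)\times\Omega$.

For $a\in\mathbb R$, the spaces $\mathcal S^2_a$ and $\mathcal H^2_a$ consist of the $\mathbb F$-progressive processes with $\E\sup_se^{2as}|Y_s|^2<\infty$ and $\E\int_0^\infty e^{2as}\|Z_s\|^2ds<\infty$, respectively. Norms on vectors and matrices are Euclidean.

\subsection{The BSDE System}

There are $d\ge2$ regimes. Put $\mathcal MY^j_s=\max_{l\ne j}(Y^l_s-g^{jl}_s)$, where $g^{jl}$ is the cost of a move from $j$ to $l$. The system is
\begin{gather}
Y^j_s=Y^j_T+\int_s^T\big[f^j_q(Y_q,Z_q)+\lambda(\mathcal MY^j_q-Y^j_q)^+\big]dq-\int_s^TZ^j_q\,dW_q,
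\label{bsde}\\
\lim_{T\to\infty}\E\big[e^{2aT}|Y_T|^2\big]=0,\label{terminal}
\end{gather}
for $0\le s\le T<\infty$ and $1\le j\le d$.

\begin{assumption}\label{A1}
The driver $f$ is progressive. For constants $a_1,a_2,C>0$ and all $y,\bar y,z,\bar z$,
\begin{gather*}
(y-\bar y)\cdot(f_s(y,z)-f_s(\bar y,z))\le-a_1|y-\bar y|^2,\qquad
|f_s(y,z)-f_s(y,\bar z)|\le a_2\|z-\bar z\|,\\
|f_s(y,z)|\le|f_s(0,0)|+C(|y|+\|z\|).
\end{gather*}
Moreover $a=-a_1+\frac\delta2a_2^2+\frac{d+3}2\lambda$ for some $\delta>1$, and $f(0,0)\in\mathcal H^2_a$.
\end{assumption}

\begin{assumption}\label{A2}
The costs $g^{jl}$ are bounded and $\mathbb F$-progressive, and $g^{jj}=0$.
\end{assumption}

Assumption \ref{A1} is that of \cite{LW}, with their linear growth condition written out. Assumption \ref{A2} omits their triangle inequalities. Costs may be negative, and we put $\gamma_s=\max_{j,l}(-g^{jl}_s)\ge0$. Solvability of the system is a separate statement in \cite{LW}, which we do not address. The theorem below applies to every solution in their class $\mathcal S^2_a\times\mathcal H^2_a$.

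\subsection{The Switching Representation: Main Result}

A strategy starting in regime $i$ is a sequence $\alpha_0=i,\alpha_1,\alpha_2,\dots$ in $\{1,\dots,d\}$, with $\alpha_k$ measurable for $\mathcal G_{T_k}$. We identify it with the process $u$ given by $u_t=i$ and $u_s=\alpha_k$ on $(T_k,T_{k+1}]$. This process is adapted and left continuous, hence predictable. Let $\mathcal K_i$ be the set of strategies. For $r\le a$, the payoff up to time $T$ is\footnote{Formula (2.8) of \cite{LW} prints $rY^i_s$ for $rY^{u_s}_s$. Their equivalent formulation (2.10), their proof and their application all use $rY^{u_s}_s$.}
\[
P_T(u)=\int_t^Te^{r(s-t)}\big[f^{u_s}_s(Y_s,Z_s)-rY^{u_s}_s\big]ds
-\sum_{k=1}^{N_T}e^{r(T_k-t)}g^{\alpha_{k-1}\alpha_k}_{T_k}.
\]
Define the strategy $u^*$ by $\tau_0=t$, $\iota_0=i$, and
\[
\tau_{m+1}=\inf\big\{T_k>\tau_m:\ Y^{\iota_m}_{T_k}\le\mathcal MY^{\iota_m}_{T_k}\big\},\qquad
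\iota_{m+1}\in\argmax_{l\ne\iota_m}\big(Y^l_{\tau_{m+1}}-g^{\iota_ml}_{\tau_{m+1}}\big),
\]
with $u^*=\iota_m$ on $(\tau_m,\tau_{m+1}]$. Here $\inf\emptyset=\infty$, and ties are broken by any $\mathcal G_{\tau_{m+1}}$-measurable rule. The following is Theorem 2.2 of \cite{LW}, with the infinite horizon limit made explicit.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, let $(Y,Z)\in\mathcal S^2_a\times\mathcal H^2_a$ solve \eqref{bsde}--\eqref{terminal}, and let $r\le a$.
\begin{enumerate}
\item[(i)] For every $u\in\mathcal K_i$, the limit $J(u)=\lim_{T\to\infty}\E_t[P_T(u)]$ exists in probability, with values in $[-\infty,\infty)$, and
\[
\esssup_{u\in\mathcal K_i}J(u)=J(u^*)=Y^i_t\quad a.s.
\]
\item[(ii)] Suppose that $r<a$ or $\gamma\in\mathcal H^2_a$. Then for every $u\in\mathcal K_i$ the total payoff $P_\infty(u)=\lim_{T\to\infty}P_T(u)$ exists a.s.\ in $[-\infty,\infty)$, and $J(u)=\E_t[P_\infty(u)]$.
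\end{enumerate}
\end{theorem}

The condition in (ii) can fail only if $r=a\ge0$ and some cost takes negative values. Even then, dominated convergence gives $J(u)=\E_t[P_\infty(u)]$ for each strategy whose running profits and costs are absolutely integrable over $[t,\infty)\times\Omega$. The condition cannot simply be removed: in Appendix \ref{example}, all assumptions of \cite{LW} hold and $P_\infty(u^*)$ does not exist.

For the proof, let $\rho_s=e^{r(s-t)}$ and discount everything:
\[
U=\rho Y,\qquad V=\rho Z,\qquad c^{jl}=\rho g^{jl},\qquad \varphi=\rho\,(f(Y,Z)-rY).
\]
The largest gain from an immediate move out of regime $j$, where staying is allowed, is
\[
K^j=\max_{1\le l\le d}\,(U^l-c^{jl}-U^j)=\rho\,(\mathcal MY^j-Y^j)^+ .
\]
The gain that a strategy forgoes at $T_k$, and the accumulated loss, are
\begin{equation}\label{loss}
\ell_k=K^{\alpha_{k-1}}_{T_k}-\big(U^{\alpha_k}_{T_k}-c^{\alpha_{k-1}\alpha_k}_{T_k}-U^{\alpha_{k-1}}_{T_k}\big)\ge0,
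\qquad L_T=\sum_{k=1}^{N_T}\ell_k .
\end{equation}

\begin{lemma}\label{identity}
Let Assumption \ref{A2} hold, and let $(Y,Z)$ satisfy \eqref{bsde} with
\begin{equation}\label{local}
\sup_{s\le T}\E|Y_s|^2+\E\int_0^T\|Z_s\|^2ds<\infty\quad\text{for all }T.
\end{equation}
Then for every $u\in\mathcal K_i$ and $T\ge t$,
\begin{equation}\label{key}
P_T(u)+U^{\alpha_{N_T}}_T+L_T=Y^i_t+M_T,
\end{equation}
where $M_T=\int_t^TV^{u_s}_sdW_s+\int_t^TK^{u_s}_s(dN_s-\lambda ds)$ is a $\mathbb G$-martingale.
\end{lemma}

Part (i) needs only this lemma, which is proved in the next subsection. Part (ii) also needs the following estimate, proved in Appendix \ref{tailproof}.

\begin{lemma}\label{tail}
Under the hypotheses of Theorem \ref{main}(ii), $M$ is uniformly integrable and $U_T\to0$ a.s.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Take $\E_t$ in \eqref{key} and let $T\to\infty$. Since $r\le a$, condition \eqref{terminal} gives $\E|U_T|\to0$. By monotone convergence,
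\begin{equation}\label{gap}
J(u)=Y^i_t-\E_t[L_\infty]\le Y^i_t .
\end{equation}
At an arrival in regime $j$, the strategy $u^*$ stays if $Y^j>\mathcal MY^j$, and otherwise moves to a best other regime. In both cases its choice attains the maximum defining $K^j$. So every $\ell_k$ vanishes, and $J(u^*)=Y^i_t$.

(ii) By Lemma \ref{tail} and \eqref{key}, $P_T(u)\to Y^i_t+M_\infty-L_\infty$ a.s., and $\E_t[M_\infty]=0$. Compare with \eqref{gap}.
\end{proof}

\begin{remark}\label{weak}
The proof of (i) used only Assumption \ref{A2}, \eqref{bsde}, \eqref{local} and $e^{rT}\E|Y_T|\to0$. Formula \eqref{gap} also identifies all optimal strategies: they are those with $\ell_k=0$ a.s.\ for every $k$.
\end{remark}

\subsection{The Pathwise Identity: Proof of Lemma \ref{identity}}

By \eqref{bsde} and the product rule,
\begin{equation}\label{dU}
dU^j_s=-(\varphi^j_s+\lambda K^j_s)\,ds+V^j_s\,dW_s .
\end{equation}
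The process $s\mapsto U^{\alpha_{N_s}}_s$ starts at $Y^i_t$. Between arrivals it follows \eqref{dU} with $j=u_s$. By \eqref{loss} and $u_{T_k}=\alpha_{k-1}$, its jump at $T_k$ is
\[
U^{\alpha_k}_{T_k}-U^{\alpha_{k-1}}_{T_k}=K^{u_{T_k}}_{T_k}+c^{\alpha_{k-1}\alpha_k}_{T_k}-\ell_k .
\]
Adding the increments over $[t,T]$, which contains finitely many arrivals, gives
\[
U^{\alpha_{N_T}}_T=Y^i_t-\int_t^T(\varphi^{u_s}_s+\lambda K^{u_s}_s)\,ds+\int_t^TV^{u_s}_sdW_s
+\int_t^TK^{u_s}_sdN_s+\sum_{k=1}^{N_T}c^{\alpha_{k-1}\alpha_k}_{T_k}-L_T .
\]
This is \eqref{key}.

We may assume that $g$, and hence $K$, is predictable. Indeed, the predictable process $\limsup_{m\to\infty}m\int_{(s-1/m)^+}^sg_q\,dq$ equals $g_s$ for almost every $s$. It therefore equals $g$ a.s.\ at each $T_k$, $k\ge1$, because $T_k$ has a density and is independent of $\mathcal F_\infty$. Finally,
\begin{equation}\label{Kbound}
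0\le K^j\le\sqrt2\,|U|+\rho\gamma .
\end{equation}
With \eqref{local}, this shows that both integrals in $M$ are martingales. \qed

\section{Switching Regions for Two Markovian Regimes}

Take $d=2$, $n=1$ and $t=0$. Let $X_s=x\xi_s$, where $\xi_s=\exp((b-\frac12\sigma^2)s+\sigma W_s)$ and $\sigma>0$.

\begin{assumption}\label{A3}
The driver is $f_s(y,z)=h(X_s)-a_1y$, with $h=(h^1,h^2)$ Lipschitz on $[0,\infty)$ and $a_1>\max\{b,0\}$. The function $F=h^2-h^1$ is strictly increasing and $F(0)=0$. The costs are constant, with $g^{11}=g^{22}=0$, $g^{12}>0$ and $g^{12}+g^{21}>0$.
\end{assumption}

These conditions follow from Assumptions 3--5 of \cite{LW} and their normalization $h(0)=0$. With $r=-a_1$, the value is
\[
v^i(x)=\sup_{u\in\mathcal K_i}\E\Big[\int_0^\infty e^{-a_1s}h^{u_s}(X_s)\,ds-\sum_{k\ge1}e^{-a_1T_k}g^{\alpha_{k-1}\alpha_k}\Big].
\]
Both terms are absolutely integrable, so the expectation equals $J(u)$. The switching regions are
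\[
\mathcal S^1=\{x>0:v^1(x)\le v^2(x)-g^{12}\},\qquad
\mathcal S^2=\{x>0:v^2(x)\le v^1(x)-g^{21}\}.
\]

\begin{theorem}\label{regions}
Under Assumption \ref{A3}, with thresholds $\underline x^1,\overline x^2\in(0,\infty)$,
\[
\mathcal S^1=\begin{cases}\emptyset,&a_1g^{12}\ge F(\infty),\\ [\underline x^1,\infty),&a_1g^{12}<F(\infty),\end{cases}
\qquad
\mathcal S^2=\begin{cases}\emptyset,&a_1g^{21}\ge0,\\ (0,\overline x^2],&-F(\infty)<a_1g^{21}<0,\\ (0,\infty),&a_1g^{21}\le-F(\infty).\end{cases}
\]
\end{theorem}

Since $-g^{21}<g^{12}$, the last alternative for $\mathcal S^2$ forces the first for $\mathcal S^1$. The five remaining combinations are the five cases of \cite[Theorem 3.1]{LW}.

\subsection{A Scalar Fixed Point: Proof of Theorem \ref{regions}}

For $\beta\ge a_1$, the resolvent $R_\beta\psi(x)=\E\int_0^\infty e^{-\beta s}\psi(x\xi_s)\,ds$ preserves the continuous functions of linear growth on $[0,\infty)$. It also preserves monotonicity and strict monotonicity. Let $\Pi$ be the projection of $\mathbb R$ onto $I=[-g^{21},g^{12}]$.

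\begin{lemma}\label{difference}
Under Assumption \ref{A3}, $D=v^2-v^1$ is continuous and strictly increasing on $[0,\infty)$, and
\begin{equation}\label{fixed}
D=R_{a_1+\lambda}\big(F+\lambda\Pi(D)\big).
\end{equation}
\end{lemma}

\begin{proof}
The map $p\mapsto\Pi(R_{a_1+\lambda}(F+\lambda p))$ preserves the continuous nondecreasing functions $[0,\infty)\to I$. It contracts the uniform distance by the factor $\lambda/(a_1+\lambda)$. Let $p$ be its fixed point and put $\Delta=R_{a_1+\lambda}(F+\lambda p)$. Then $\Delta$ is continuous, strictly increasing, and solves \eqref{fixed}. It remains to show that $\Delta=D$.

Put $\psi^1=h^1+\lambda(\Delta-g^{12})^+$, $\psi^2=h^2+\lambda(-\Delta-g^{21})^+$ and $w^j=R_{a_1}\psi^j$. The resolvent identity $R_{a_1}-\lambda R_{a_1}R_{a_1+\lambda}=R_{a_1+\lambda}$ gives
\[
w^2-w^1=R_{a_1}\big(F+\lambda\Pi(\Delta)-\lambda\Delta\big)=\Delta .
\]
Thus $\psi^j=h^j+\lambda(w^l-g^{jl}-w^j)^+$ for $l\ne j$. By the Markov property,
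\[
e^{-a_1s}w^j(X_s)+\int_0^se^{-a_1q}\psi^j(X_q)\,dq
\]
is a martingale. By linear growth it is square integrable on bounded intervals. Martingale representation therefore yields $Z$ such that $(Y,Z)=(w(X),Z)$ satisfies \eqref{bsde} and \eqref{local}. Also $e^{-a_1T}\E|Y_T|\to0$, because $a_1>\max\{b,0\}$. By Remark \ref{weak}, $v=w$.
\end{proof}

The function $\Phi(y)=(a_1+\lambda)y-\lambda\Pi(y)$ is continuous and strictly increasing, and it equals $a_1y$ on $I$. So $G=\Phi\circ D$ is continuous and strictly increasing, and
\[
\mathcal S^1=\{x>0:G(x)\ge a_1g^{12}\},\qquad \mathcal S^2=\{x>0:G(x)\le-a_1g^{21}\}.
\]
Setting $x=0$ in \eqref{fixed} gives $G(0)=F(0)=0$. Letting $x\to\infty$ gives $G(\infty)=F(\infty)$, by monotone convergence. Hence $G$ is an increasing bijection from $(0,\infty)$ onto $(0,F(\infty))$. Theorem \ref{regions} follows, with $\underline x^1=G^{-1}(a_1g^{12})$ and $\overline x^2=G^{-1}(-a_1g^{21})$. \qed

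\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{tail}}\label{tailproof}

Here $L^p$ refers to $ds\otimes\mathbf P$ on $[t,\infty)\times\Omega$. Since $r\le a$, we have $V\in L^2$, so the Brownian part of $M$ is uniformly integrable. It suffices to show that $K\in L^1$ or $K\in L^2$, and that $U_T\to0$ a.s.

\medskip\noindent\textbf{The case $r<a$.}
We have $|U_T|\le e^{-rt}e^{(r-a)T}\sup_se^{as}|Y_s|\to0$. Linear growth and the Cauchy--Schwarz inequality give $\varphi\in L^1$. By \eqref{dU},
\[
\lambda\,\E\int_t^TK^j_s\,ds=\E\Big[U^j_t-U^j_T-\int_t^T\varphi^j_s\,ds\Big],
\]
which is bounded in $T$. As $K^j\ge0$, it follows that $K\in L^1$.

\medskip\noindent\textbf{The case $\gamma\in\mathcal H^2_a$.}
Lowering $r$ only decreases $|U|$ and $K$, so we take $r=a$. Assumption \ref{A1}, the bound \eqref{Kbound} and $2\sqrt{2d}\le d+2$ give
\begin{align*}
2U\cdot\varphi&\le(a_2^2-2a_1-2a)|U|^2+\|V\|^2+2\rho|f(0,0)||U|,\\
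2\lambda U\cdot K&\le(d+2)\lambda|U|^2+2\lambda\sqrt d\,\rho\gamma|U| .
\end{align*}
Put $\eta=\rho(|f(0,0)|+\lambda\sqrt d\,\gamma)\in L^2$. Since $2a_1+2a\ge a_2^2+(d+3)\lambda$, It\^o's formula gives $d|U|^2=B\,ds+2U\cdot V\,dW$ with
\[
B=\|V\|^2-2U\cdot(\varphi+\lambda K)\ \ge\ \lambda|U|^2-2\eta|U|\ \ge\ \tfrac\lambda2|U|^2-\tfrac2\lambda\eta^2 .
\]
The stochastic integral is a uniformly integrable martingale by the Burkholder--Davis--Gundy inequality, because $\E\sup_s|U_s|^2<\infty$ and $V\in L^2$. Hence $\E\int_t^TB_s\,ds\le\E|U_T|^2$ is bounded in $T$. The lower bound on $B$ now gives $U\in L^2$ and $B\in L^1$. The first yields $K\in L^2$, by \eqref{Kbound}. The second shows that $|U_T|^2$ converges a.s., and the limit is zero by \eqref{terminal}. \qed

\subsection{An Example at the Critical Rate}\label{example}

Take $d=2$, $t=0$, $\lambda=1$ and $f_s(y,z)=-4y$. With $a_1=4$, $a_2=1$ and $\delta=3$ we have $a=0$; take $r=0$. The sets $A^1=\bigcup_{m\ge1}[2m,2m+1/m)$ and $A^2=A^1+1$ are disjoint and have infinite measure. Put $Z=0$ and
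\[
Y^j_s=\int_s^\infty e^{-4(q-s)}\mathbf 1_{A^j}(q)\,dq,\qquad
g^{jl}_s=Y^l_s-Y^j_s+2-3\cdot\mathbf 1_{A^j}(s)\quad(l\ne j).
\]
Then $K^j=\mathbf 1_{A^j}$, and $Y$ is bounded and tends to zero. So $(Y,Z)\in\mathcal S^2_0\times\mathcal H^2_0$ solves \eqref{bsde}--\eqref{terminal}. The costs are bounded and $g^{12}+g^{21}\ge1$, so the triangle inequalities of \cite{LW} hold too.

The strategy $u^*$ leaves regime $j$ at the next arrival in $A^j$. It therefore switches infinitely often a.s., and $M$ jumps by one at each switch. A martingale with bounded jumps a.s.\ either has a finite limit or has upper limit $+\infty$ and lower limit $-\infty$. Here a finite limit is impossible. By \eqref{key}, $P_T(u^*)=Y^i_0+M_T+o(1)$, so $P_T(u^*)$ has no limit in $[-\infty,\infty]$. Part (i) of Theorem \ref{main} still applies and gives $J(u^*)=Y^i_0$.

\end{document}
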